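# Noiseless LL1-based hyperspectral super-resolution with spectral variability: a short proof of generic recoverability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Prévost et al. proved that a coupled LL1 block-term model determines a super-resolution image despite spectral variability between the two observations. Their theorem assumes noiseless data, generic factors, degradation matrices of full row rank, enough hyperspectral pixels and a Kruskal-type condition on the dimensions. Its proof rests on De Lathauwer's uniqueness theorem for block-term decompositions. We give a short proof that assumes no tensor uniqueness result. It consists of a rank bound, one counting argument and a comparison of components in a direct sum. Under the same remaining hypotheses, it needs only as many hyperspectral pixels as there are materials.**

***Index Terms*—Hyperspectral super-resolution, spectral variability, block-term decomposition, Kruskal's theorem, recoverability.**

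## I. Introduction

### A. Background

A hyperspectral image (HSI) has many spectral bands and few pixels, whereas a multispectral image (MSI) has many pixels and few bands. Hyperspectral super-resolution fuses them into a super-resolution image (SRI) that has many of both. Tensor models give conditions under which this fusion is exact. Such conditions were obtained for the canonical polyadic decomposition in [1], and for the block-term decomposition with ranks $(L,L,1)$ (LL1-BTD) in [2], [3]. Prévost et al. [4, Theorem III.1] extended the LL1 guarantee to materials whose spectra change between the two acquisitions.

The proof in [4] is brief because it imports its difficult step, the uniqueness of the LL1-BTD of the MSI, from De Lathauwer [5, Theorem 4.7]. That result belongs to a theory built on Kruskal's permutation lemma [6] and its extension to partitioned matrices [7]. Further lemmas are taken from [1], [3], [7]. Simplifying the whole proof therefore means simplifying the uniqueness step.

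For $L=1$, this step is covered by Kruskal's theorem, which has several proofs. Landsberg [8] condensed the original one, keeping the permutation lemma. Rhodes [9] used simultaneous diagonalization and induction on the number of terms. Lovitz and Petrov [10] obtained a stronger theorem through ear decompositions of matroids. Algorithmic proofs appear in [11], [12], [13]. Recently, Taveira Blomenhofer and Lovitz [14] gave a geometric proof. It identifies the irreducible components of a contraction variety, recovers each factor by descending through subspace arrangements, and then reconciles the permutations of the three factors.

In this paper, we prove the theorem of [4] directly for every $L$. The observation is that, in a suitable two-dimensional family of combinations of MSI bands, the column spaces already match the abundance maps of two decompositions. The spectral factor need not be identified first, so the permutation lemma is not needed. The argument has no induction, case distinction or eigendecomposition, and it matches whole abundance maps, so there are no separate permutations to reconcile.

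Three ingredients come from earlier work. The rank bound (Property 1) is the block form of the standard first step in Kruskal-type proofs [6], [8]. Annihilating spectral vectors of the competing decomposition is also classical, and our choice of how many to annihilate is that of Rhodes [9]. The count in Step 2 of Lemma III.2 is of the kind iterated in proofs of the permutation lemma and in [14, Lemmas 3.1 and 3.2]. Our contribution is to show that a single such count suffices once it is combined with the column spaces.

The rest of Section I fixes notation and proves the rank bound. Section II states the model, and Section III proves recoverability.

### B. Definitions and notations

All vectors, matrices and tensors are real, and $[R]=\{1,\ldots,R\}$. The column space of $\boldsymbol M$ is $\operatorname{col}\boldsymbol M$, and its pseudoinverse is $\boldsymbol M^\dagger$. The outer product $\boldsymbol M\otimes\boldsymbol c$ has entries $M_{i,j}c_\ell$. The mode product $\boldsymbol{\mathcal X}\bullet_p\boldsymbol P$ applies $\boldsymbol P$ along mode $p$.

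Beyond basic linear algebra, we use two textbook facts.

- *Sylvester's inequality.* If $\boldsymbol X$ has $n$ columns and $\boldsymbol Y$ has $n$ rows, then $\operatorname{rank}\boldsymbol X\boldsymbol Y\ge\operatorname{rank}\boldsymbol X+\operatorname{rank}\boldsymbol Y-n$.
- The zero set of a nonzero real polynomial has Lebesgue measure zero.

### C. Block-term decomposition with ranks $(L,L,1)$

**Definition I.1.** ***LL1-BTD*** – *An LL1-BTD is an expression $\sum_{r=1}^R\boldsymbol S_r\otimes\boldsymbol d_r$, where $\boldsymbol S_r=\boldsymbol A_r\boldsymbol B_r^{\mathsf T}$ with blocks $\boldsymbol A_r\in\mathbb R^{I\times L}$ and $\boldsymbol B_r\in\mathbb R^{J\times L}$.*

**Definition I.2.** ***Kruskal type*** – *Let $a,b,k\le R$ be integers with $a+b+k\ge 2R+2$. An LL1-BTD has Kruskal type $(a,b,k)$ if*

- *any $a$ of the blocks $\boldsymbol A_r$, placed side by side, have full column rank;*
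- *any $b$ of the blocks $\boldsymbol B_r$, placed side by side, have full column rank;*
- *any $k$ of the vectors $\boldsymbol d_r$ are linearly independent.*

For such a decomposition we put $m=R-k+2$, so that

$$2\le m\le a+b-R\le\min(a,b)\le R. \tag{1}$$

**Property 1.** ***Rank bound*** – *For an LL1-BTD of Kruskal type $(a,b,k)$ and any $\boldsymbol x\in\mathbb R^R$ with exactly $w$ nonzero entries,*

$$\operatorname{rank}\sum_{r=1}^R x_r\boldsymbol S_r\ \ge\ L\min(w,m).$$

*In particular, $\boldsymbol S_1,\ldots,\boldsymbol S_R$ are linearly independent.*

*Proof.* The sum equals $\boldsymbol X\boldsymbol Y^{\mathsf T}$, where $\boldsymbol X$ and $\boldsymbol Y$ collect the $w$ blocks $x_r\boldsymbol A_r$ and $\boldsymbol B_r$ with $x_r\ne0$. By Sylvester's inequality, its rank is at least

$$L\min(a,w)+L\min(b,w)-Lw=L\min(w,\,a,\,b,\,a+b-w).$$

By (1) and $w\le R$, each of $a$, $b$ and $a+b-w$ is at least $m$. □

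## II. Model

### A. Mixing model and spectral variability

We use the model of [4]. A scene contains $R$ materials with abundance maps $\boldsymbol S_r=\boldsymbol A_r\boldsymbol B_r^{\mathsf T}\in\mathbb R^{I\times J}$, as in Definition I.1. Material $r$ has spectrum $\boldsymbol c_r\in\mathbb R^K$ when the HSI is acquired, and $\widetilde{\boldsymbol c}_r\in\mathbb R^K$ when the MSI is acquired. These spectra are the columns of $\boldsymbol C$ and $\widetilde{\boldsymbol C}$. The two underlying SRIs are

$$\boldsymbol{\mathcal Z}=\sum_{r=1}^R\boldsymbol S_r\otimes\boldsymbol c_r,\qquad \widetilde{\boldsymbol{\mathcal Z}}=\sum_{r=1}^R\boldsymbol S_r\otimes\widetilde{\boldsymbol c}_r. \tag{2}$$

### B. Degradation model

Fix degradation matrices $\boldsymbol P_1\in\mathbb R^{I_H\times I}$, $\boldsymbol P_2\in\mathbb R^{J_H\times J}$ and $\boldsymbol P_3\in\mathbb R^{K_M\times K}$. The noiseless HSI and MSI are $\boldsymbol{\mathcal Y}_H=\boldsymbol{\mathcal Z}\bullet_1\boldsymbol P_1\bullet_2\boldsymbol P_2$ and $\boldsymbol{\mathcal Y}_M=\widetilde{\boldsymbol{\mathcal Z}}\bullet_3\boldsymbol P_3$, that is,

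$$\boldsymbol{\mathcal Y}_H=\sum_{r=1}^R(\boldsymbol P_1\boldsymbol S_r\boldsymbol P_2^{\mathsf T})\otimes\boldsymbol c_r,\qquad \boldsymbol{\mathcal Y}_M=\sum_{r=1}^R\boldsymbol S_r\otimes\boldsymbol P_3\widetilde{\boldsymbol c}_r. \tag{3}$$

A *solution* is any family $\{\boldsymbol S_r^*,\boldsymbol c_r^*,\widetilde{\boldsymbol c}_r^*\}_{r=1}^R$ with $\operatorname{rank}\boldsymbol S_r^*\le L$ that produces the same two observations through (3). Solutions are not assumed to be generic. Problem (13) of [4] also imposes non-negativity, so its solutions are among those considered here.

## III. Recoverability analysis

The following statement contains [4, Theorem III.1], together with the identifiability of the factors noted in [4, Remark III.3].

**Theorem III.1.** *Consider the noiseless model (2)–(3), with $\boldsymbol P_1,\boldsymbol P_2,\boldsymbol P_3$ of full row rank. Let the entries of $\{\boldsymbol A_r,\boldsymbol B_r\}_{r=1}^R$ have an absolutely continuous joint distribution, and likewise the entries of $\widetilde{\boldsymbol C}$. Suppose that $I_HJ_H\ge R$ and*

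$$\min\left(\left\lfloor\tfrac IL\right\rfloor,R\right)+\min\left(\left\lfloor\tfrac JL\right\rfloor,R\right)+\min(K_M,R)\ge2R+2. \tag{4}$$

*Then, with probability one, every solution satisfies*

$$\boldsymbol{\mathcal Z}=\sum_{r=1}^R\boldsymbol S_r^*\otimes\boldsymbol c_r^*,\qquad \widetilde{\boldsymbol{\mathcal Z}}\bullet_3\boldsymbol P_3=\sum_{r=1}^R\boldsymbol S_r^*\otimes\boldsymbol P_3\widetilde{\boldsymbol c}_r^*. \tag{5}$$

*More precisely, after reordering the terms of the solution, there are nonzero scalars $\lambda_r$ such that*

$$\boldsymbol S_r^*=\lambda_r\boldsymbol S_r,\qquad \lambda_r\boldsymbol c_r^*=\boldsymbol c_r,\qquad \lambda_r\boldsymbol P_3\widetilde{\boldsymbol c}_r^*=\boldsymbol P_3\widetilde{\boldsymbol c}_r. \tag{6}$$

The main work is done by a deterministic lemma.

**Lemma III.2.** *Let $\sum_r\boldsymbol S_r\otimes\boldsymbol d_r$ be an LL1-BTD of Kruskal type $(a,b,k)$, with $\boldsymbol d_r\in\mathbb R^k$. Suppose that*

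$$\sum_{r=1}^R\boldsymbol S_r\otimes\boldsymbol d_r=\sum_{s=1}^R\boldsymbol S_s^*\otimes\boldsymbol d_s^*,\qquad \operatorname{rank}\boldsymbol S_s^*\le L. \tag{7}$$

*Then there is a permutation $\pi$ of $[R]$ such that each $\boldsymbol S_s^*$ is a nonzero multiple of $\boldsymbol S_{\pi(s)}$.*

*Proof.* Fix any $G\subseteq[R]$ of size $m=R-k+2$. The $k-2$ vectors $\boldsymbol d_s^*$ with $s\notin G$ are orthogonal to some two-dimensional subspace $F\subseteq\mathbb R^k$. For each $t\in G$, choose a nonzero $\boldsymbol f_t\in F$ that is also orthogonal to $\boldsymbol d_t^*$. Put

$$T=\{r:\boldsymbol d_r\notin F^\perp\},\qquad T_t=\{r:\boldsymbol f_t^{\mathsf T}\boldsymbol d_r\ne0\}\subseteq T.$$

Any $k$ of the $\boldsymbol d_r$ are independent. Hence at most $k-2$ of them lie in $F^\perp$, and at most $k-1$ are orthogonal to $\boldsymbol f_t$. Thus $|T|\ge m$ and $|T_t|\ge m-1$. Applying $\boldsymbol f_t^{\mathsf T}$ along the third mode of (7) gives

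$$\boldsymbol M_t:=\sum_{r\in T_t}(\boldsymbol f_t^{\mathsf T}\boldsymbol d_r)\,\boldsymbol S_r=\sum_{s\in G\setminus\{t\}}(\boldsymbol f_t^{\mathsf T}\boldsymbol d_s^*)\,\boldsymbol S_s^*. \tag{8}$$

*Step 1: compare ranks.* The right-hand side of (8) has rank at most $L(m-1)$. Property 1 then forces $|T_t|=m-1$ and $\operatorname{rank}\boldsymbol M_t=L(m-1)$. Consequently, no coefficient on the right vanishes. Also, $\operatorname{col}\boldsymbol M_t$ is all of $\sum_{s\in G\setminus\{t\}}\operatorname{col}\boldsymbol S_s^*$, since that space contains it and has dimension at most $L(m-1)$. So, for distinct $s,t\in G$,

$$\boldsymbol f_t^{\mathsf T}\boldsymbol d_s^*\ne0,\qquad \operatorname{col}\boldsymbol S_s^*\subseteq\operatorname{col}\boldsymbol M_t\subseteq\sum_{r\in T_t}\operatorname{col}\boldsymbol A_r. \tag{9}$$

*Step 2: count.* For distinct $s,t\in G$ we have $\boldsymbol f_s^{\mathsf T}\boldsymbol d_s^*=0\ne\boldsymbol f_t^{\mathsf T}\boldsymbol d_s^*$, so $\boldsymbol f_s$ and $\boldsymbol f_t$ span $F$. No $\boldsymbol d_r$ with $r\in T$ is therefore orthogonal to both. In other words, the $m$ sets $T\setminus T_t$ are pairwise disjoint. They all have size $e=|T|-(m-1)\ge1$, so

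$$me\le|T|=m-1+e.$$

Since $m\ge2$, this gives $e=1$ and $|T|=m$. Hence there is a bijection $\pi:G\to T$ with $T_t=T\setminus\{\pi(t)\}$.

*Step 3: compare components.* Since $|T|=m\le a$, the sum of the spaces $\operatorname{col}\boldsymbol A_r$, $r\in T$, is direct. Let $s\in G$. By (9), the columns of $\boldsymbol S_s^*$ lie in this sum, and their component in $\operatorname{col}\boldsymbol A_{\pi(t)}$ is zero for every $t\in G\setminus\{s\}$. Thus

$$\operatorname{col}\boldsymbol S_s^*\subseteq\operatorname{col}\boldsymbol A_{\pi(s)}\qquad\text{for all }s\in G.$$

Now pick $t\in G\setminus\{s\}$ and take the component of (8) in $\operatorname{col}\boldsymbol A_{\pi(s)}$, column by column:

$$(\boldsymbol f_t^{\mathsf T}\boldsymbol d_{\pi(s)})\,\boldsymbol S_{\pi(s)}=(\boldsymbol f_t^{\mathsf T}\boldsymbol d_s^*)\,\boldsymbol S_s^*.$$

Both coefficients are nonzero, so $\boldsymbol S_s^*$ is a nonzero multiple of $\boldsymbol S_{\pi(s)}$.

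The $\boldsymbol S_r$ are linearly independent, so $\pi(s)$ does not depend on the choices made. Any two indices lie in a common set $G$, so $\pi$ is defined and injective on all of $[R]$. □

It remains to check that generic factors satisfy the lemma, and to read the spectra off the observations.

*Proof of Theorem III.1.* Let $a,b,k$ be the three minima in (4). Let $\boldsymbol Q$ consist of the first $k$ rows of $\boldsymbol P_3$, and put $\boldsymbol d_r=\boldsymbol Q\widetilde{\boldsymbol c}_r$ and $\boldsymbol H_r=\boldsymbol P_1\boldsymbol S_r\boldsymbol P_2^{\mathsf T}$. We claim that, with probability one,

1. $\sum_r\boldsymbol S_r\otimes\boldsymbol d_r$ has Kruskal type $(a,b,k)$;
2. $\boldsymbol H_1,\ldots,\boldsymbol H_R$ are linearly independent.

These conditions say that finitely many Gram determinants are nonzero. Each determinant is a polynomial in $\{\boldsymbol A_r,\boldsymbol B_r\}$ or in $\widetilde{\boldsymbol C}$, so it suffices to find, for each one separately, a point where it does not vanish.

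For the first condition, $aL\le I$ and $bL\le J$, so the chosen blocks can be filled with distinct standard basis vectors. The same can be done for the $k$ chosen vectors $\boldsymbol d_r$, because $\boldsymbol Q$ is onto.

For the second, choose $R$ distinct pairs $(i_r,j_r)\in[I_H]\times[J_H]$. Take column $i_r$ of $\boldsymbol P_1^\dagger$ as the first column of $\boldsymbol A_r$, take column $j_r$ of $\boldsymbol P_2^\dagger$ as the first column of $\boldsymbol B_r$, and set the other columns to zero. Then $\boldsymbol H_r$ has a single nonzero entry, at $(i_r,j_r)$. This proves the claim.

Assume both conditions and take any solution. The first $k$ bands of $\boldsymbol{\mathcal Y}_M$ give (7) with $\boldsymbol d_s^*=\boldsymbol Q\widetilde{\boldsymbol c}_s^*$. By Lemma III.2, after reordering, $\boldsymbol S_r^*=\lambda_r\boldsymbol S_r$ with $\lambda_r\ne0$. Substituting in (3) yields

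$$\sum_{r=1}^R\boldsymbol H_r\otimes(\boldsymbol c_r-\lambda_r\boldsymbol c_r^*)=\boldsymbol 0,\qquad \sum_{r=1}^R\boldsymbol S_r\otimes\boldsymbol P_3(\widetilde{\boldsymbol c}_r-\lambda_r\widetilde{\boldsymbol c}_r^*)=\boldsymbol 0.$$

The $\boldsymbol H_r$ are linearly independent, and so are the $\boldsymbol S_r$. This gives (6), and (5) follows. □

**Remark III.3.** *The statement in [4] also assumes that $\boldsymbol C$ is generic, that $IJ\ge L^2R$ and that $I_HJ_H\ge LR$. The first assumption is not needed. The second follows from (4), since $a,b\ge2$ gives $IJ\ge L^2ab\ge L^2(a+b)>L^2R$. The third is replaced here by $I_HJ_H\ge R$, a condition that already appears in [2] for the model without variability.*

*Under the other hypotheses, this pixel count cannot be lowered. If $I_HJ_H<R$, then $\sum_rx_r\boldsymbol H_r=\boldsymbol 0$ for some $\boldsymbol x\ne\boldsymbol 0$. Replacing each $\boldsymbol c_r$ by $\boldsymbol c_r+x_r\boldsymbol v$, with $\boldsymbol v\ne\boldsymbol 0$, preserves both observations. It changes $\boldsymbol{\mathcal Z}$, because the $\boldsymbol S_r$ are almost surely independent. If $\boldsymbol C$ has positive entries and $\boldsymbol v$ is small, the new spectra are also non-negative.*

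**Remark III.4.** *Lemma III.2 shows that every LL1-BTD of Kruskal type is unique up to the order of its terms, with no genericity assumption. Indeed, suppose that (7) holds with $\boldsymbol d_r,\boldsymbol d_s^*\in\mathbb R^N$, $N\ge k$. Apply a generic $k\times N$ matrix along the third mode. Any $k$ of the $\boldsymbol d_r$ remain independent, since each relevant determinant is a nonzero polynomial in that matrix. The lemma matches the $\boldsymbol S_s^*$ with the $\boldsymbol S_r$, whose linear independence then matches the original vectors. For $L=1$, this is Kruskal's theorem [6] for real third-order tensors.*

## IV. Conclusion

We proved the noiseless, generic recovery theorem of [4] at full strength, including the block-term uniqueness on which it depends. A rank comparison and one count match the abundance maps, and linear independence then determines the spectra. Under the dimension condition (4) and the other hypotheses of Theorem III.1, $R$ hyperspectral pixels suffice.
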